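\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\textsf N}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\Gh}{\widehat G}
\newcommand{\Fh}{\widehat F}
\newcommand{\Vh}{\widehat V}
\newcommand{\tot}[1]{\langle #1\rangle}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\out}{out}

\title{Bethe Bounds for Frustrated Models\\ and the Threshold for Approximate Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For homogeneous repulsive Markov random fields (MRFs) on regular graphs, approximate inference becomes NP-hard at the uniqueness threshold of the infinite tree. We locate the corresponding threshold for every positive binary pairwise model $G$, with arbitrary degrees, fields and signs of interaction. In general it is not uniqueness. It is the point at which the global Bethe optimum of an associative double cover of $G$ loses its symmetry. If a symmetric optimum exists, the Bethe approximation is asymptotically exact on all covers of $G$ of large girth. If none exists then, unless NP $=$ RP, the partition function of such covers cannot be approximated to within a fixed exponential factor, however large the girth. The positive result rests on a form of roof duality for marginal inference. One associative Bethe optimization yields a box that brackets every global Bethe optimum of a general model and, when the girth is large, its true marginals on average.
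\end{abstract}

\section{Introduction}

Two basic tasks for a Markov random field are to find a most likely configuration (MAP inference), and to compute the marginals and partition function (marginal inference). For binary pairwise models, MAP inference is well understood. An associative model is solved by one graph cut. For a \textit{frustrated} model, one that cannot be made associative by flipping variables, \textit{roof duality} \cite{HHS84} solves an associative model of twice the size, and returns a bound on the optimum together with part of an optimal configuration.

For marginal inference the standard tool is the Bethe approximation, whose stationary points are the fixed points of belief propagation (BP) \cite{YFW05}. It is exact on trees, and it is widely used in the hope that it stays accurate when there are no short cycles. Weller and Jebara \cite{WJ13,WJ14} showed that for associative models its global optimum can be approximated in polynomial time. For general models they gave Bethe bound propagation, which brackets all stationary points. Such a bracket is necessarily wide whenever BP has two distant fixed points, even if one of them is irrelevant to the true distribution.

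We ask for which local structures the hope is justified, and for which no efficient algorithm can succeed. A local structure is specified by a finite model $G$. The instances are the covers of $G$ of large girth, in which every neighborhood looks like a piece of the computation tree of $G$. When $G$ is regular, with equal repulsive edges and equal fields, the answer is known: inference is tractable if the tree has a unique Gibbs measure and hard otherwise \cite{Weitz06,Sly10,SS14,GSV16}. We give the answer for every $G$.

\subsection{Contribution}

Every binary pairwise model $G$ has a double cover $\Gh$ that is associative after flipping one of its two sheets. Writing $Z_B$ for the Bethe partition function, we always have $Z_B(\Gh)\ge Z_B(G)^2$. Call $G$ \textit{tight} if equality holds. Our main result is the following dichotomy for connected $G$.
\begin{itemize}
\item If $G$ is tight, then $\frac1k\log Z(H)\to\log Z_B(G)$ along every sequence of $k$-covers $H$ whose girth tends to infinity. If the Bethe optimum of $\Gh$ is unique, the marginals converge as well (Theorem \ref{thm:easy}).
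\item If $G$ is not tight, there is $c>0$ such that, for every $g$, no polynomial time algorithm approximates $\log Z(H)$ to within $ck$ on $k$-covers of girth at least $g$, unless NP $=$ RP (Theorem \ref{thm:hard}).
\end{itemize}
No genericity assumption is made, so critical points and ties between phases are included. For regular repulsive models, tightness is equivalent to uniqueness. In general it is weaker. Section \ref{sec:examples} gives a frustrated model that is tight, although it has one BP fixed point with all variables near $+1$ and another with all near $-1$.

The positive half comes from an algorithm that applies to any input model. Add a small field to $\Gh$ and optimize its Bethe free energy by the method of \cite{WJ13,WJ14}. The two sheets give an upper and a lower value for each variable, forming what we call the \textit{roof box}. It brackets every global Bethe optimum of $G$ (Theorem \ref{thm:bethe}). When the girth is large it also brackets the true marginals on average, and its width bounds the error in $\log Z$ (Theorem \ref{thm:true}). A narrow box is therefore a certificate of accuracy that can be found in polynomial time.

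The idea for the negative half is that the second derivatives computed in \cite{WJ13} force the optima of $\Gh$ to form a chain. Exchanging the sheets reverses this chain. If it has no middle element, it splits into an upper and a lower half, and large covers of $\Gh$ behave as bits that can be wired together to encode a maximum cut problem.

\subsection{Related work}

Submodularity of the Bethe free energy was studied in \cite{Kor12} and established in the form we use in \cite{WJ13}, building on \cite{WT01}. Brackets on all BP fixed points appear in \cite{MK07,WJ13}. Ruozzi \cite{Ruo12} proved $Z_B\le Z$ for associative models, using Vontobel's description of $Z_B$ through covers \cite{Von13}. The associative double cover underlies roof duality \cite{HHS84}. It was brought to marginal inference by Ruozzi and Jebara \cite{RJ14}, who used it to bound $Z$ from above and to obtain a convergent form of BP. Our Lemma \ref{lem:median} adapts the usual proof of persistency for roof duality; see \cite{Kol12}.

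Dembo and Montanari \cite{DM10} proved the Bethe prediction on locally tree-like graphs for ferromagnets whose fields have one sign. Sly and Sun \cite{SS14} proved it for homogeneous two-spin models on regular bipartite graphs, and deduced hardness throughout the non-uniqueness region; see also \cite{Sly10,GSV16}. Our reduction follows their plan of using the phases of a gadget as bits. Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV15} related hardness for homogeneous multi-label models to asymmetric dominant phases on random regular bipartite graphs, under nondegeneracy and symmetry conditions on those phases. That is the closest precedent for our criterion. Here the model is inhomogeneous with mixed signs, the hard instances have exactly the prescribed local structure, and the criterion is shown to be necessary as well as sufficient.

Associative models with mixed fields are as hard to approximate in relative error as counting bipartite independent sets \cite{GJ07}, for which a subexponential algorithm was given recently \cite{LY26}. We work instead with the error in $\log Z$ per variable. We need the accuracy of the Bethe approximation for associative models of large girth as a step, and include a proof. It starts from a version of the sequential perturbation formula of Hazan and Jaakkola \cite{HJ12}.

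\section{Preliminaries \& Notation}

A model $G$ has a finite simple graph $(\cv,\ce)$ with $n$ nodes, variables $x_i\in\{\pm1\}$, and distribution
\[
p(x)=\frac1{Z(G)}\exp\Big(\sum_{i\in\cv}\theta_ix_i+\sum_{(i,j)\in\ce}J_{ij}x_ix_j\Big),\qquad J_{ij}\neq0 .
\]
Every positive binary pairwise MRF has this form. We call the exponential the \textit{weight} of $x$. An edge is \textit{associative} if $J_{ij}>0$ and \textit{repulsive} otherwise. Node $i$ has neighbors $\N(i)$ and degree $z_i$. Let $W=\max_i\big(|\theta_i|+\sum_{j\in\N(i)}|J_{ij}|\big)$.

For locally consistent pseudo-marginals $\mu=(\mu_i,\mu_{ij})$ with means $m_i$, and with $S$ denoting entropy, let
\[
\Phi(\mu)=\sum_{(i,j)\in\ce}\big(J_{ij}\E_{\mu_{ij}}x_ix_j+S(\mu_{ij})\big)+\sum_{i\in\cv}\big(\theta_im_i+(1-z_i)S(\mu_i)\big).
\]
Then $\log Z_B=\max\Phi$. Optimizing each $\mu_{ij}$ with the means held fixed gives the Bethe free energy
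\[
F(m)=-\max_{(\mu_{ij})}\Phi=\sum_{(i,j)\in\ce}f_{ij}(m_i,m_j)+\sum_{i\in\cv}f_i(m_i),
\]
which is continuous on $[-1,1]^n$ and smooth in the interior. By an \textit{optimum} we mean a global minimizer of $F$, or the corresponding $\mu$.

In the interior, the best edge table is $\mu_{ij}\propto\exp(J_{ij}x_ix_j+h_{ij}x_i+h_{ji}x_j)$. The \textit{cavity fields} $h_{ij}=\partial f_{ij}/\partial m_i$ satisfy
\begin{equation}\label{eq:cavity}
\atanh m_i=h_{ij}+\varphi_{ij}(h_{ji}),\qquad \varphi_{ij}(h)=\frac12\log\frac{\cosh(h+J_{ij})}{\cosh(h-J_{ij})}.
\end{equation}
Hence, as in \cite{WT01},
\begin{equation}\label{eq:grad}
\frac{\partial F}{\partial m_i}=\atanh m_i-\theta_i-\sum_{j\in\N(i)}\varphi_{ij}(h_{ji}).
\end{equation}
Since $|\varphi_{ij}|\le|J_{ij}|$, every optimum is an interior stationary point. Stationary points correspond to solutions of the BP equations $h_{ij}=\theta_i+\sum_{k\in\N(i)\setminus j}\varphi_{ik}(h_{ki})$. On an associative edge, $0<\varphi_{ij}'\le\tanh J_{ij}$.

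\subsection{Submodularity \& covers}

A function is \textit{submodular} if $f(a\wedge b)+f(a\vee b)\le f(a)+f(b)$, where $\wedge$ and $\vee$ act coordinatewise, and \textit{supermodular} if $-f$ is submodular. A \textit{$k$-cover} of $G$ has $k$ copies of each node, and for each edge a perfect matching between the copies of its ends. Copies inherit their parameters from $G$. A random $k$-cover has independent uniform matchings. The \textit{type} of a configuration on a cover is the pseudo-marginal on $G$ given by its empirical frequencies over the copies of each node and edge. We use three known results.
\begin{itemize}
\item[(A)] On an associative edge, $\partial^2f_{ij}/\partial m_i\partial m_j<0$ in the interior, so $f_{ij}$ is submodular \cite{WJ13}. For an associative model, $F$ can be minimized to within $\gamma$ in time polynomial in $n$, $W$ and $1/\gamma$ \cite{WJ14}.
\item[(B)] For an associative model, $Z\ge Z_B$. This remains true when some variables are clamped to fixed values \cite[Corollary 4.2]{Ruo12}.
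\item[(C)] In a random $k$-cover of any $G$, the expected total weight of the configurations of type $\mu$ is at most $k^{O(1)}e^{k\Phi(\mu)}$, and there are $k^{O(1)}$ types. The constants depend only on the graph of $G$ \cite{Von13}.
\end{itemize}
For (C), the expected number of such configurations is $\prod_{(i,j)}\binom{k}{k\mu_{ij}}\prod_i\binom{k}{k\mu_i}^{1-z_i}$.

\begin{lemma}\label{lem:cover}
If $G$ is associative and $H$ is a $k$-cover of $G$, then copying an optimum of $G$ to $H$ gives an optimum of $H$. In particular $Z_B(H)=Z_B(G)^k$.
\end{lemma}
\begin{proof}
Given means on $H$, sort the $k$ values above each node of $G$ to obtain vectors $m^1\le\dots\le m^k$. Since $f_{ij}$ is submodular, its sum over a matching is smallest for the sorted matching. Hence the Bethe free energy on $H$ is at least $\sum_jF(m^j)\ge k\min F$.
\end{proof}

\section{Flipping \& the roof box}

\subsection{The associative double cover}

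Let $\Gh$ have nodes $(i,s)$ for $i\in\cv$ and $s=\pm1$. Node $(i,s)$ has field $s\theta_i$. For each edge $(i,j)$ and each $s$, join $(i,s)$ to $(j,s\sgn J_{ij})$ with coupling $|J_{ij}|$. This model is associative, and flipping the variables on the sheet $s=-1$ turns it into a $2$-cover of $G$. Write $\Fh$ for its Bethe free energy.

The \textit{mirror} of a vector $a$ on $\Gh$ is $\tilde a_{(i,s)}=-a_{(i,-s)}$. Mirroring preserves $\Fh$ and reverses the coordinatewise order. A vector is \textit{symmetric} if $\tilde a=a$. The symmetric vectors are exactly the \textit{lifts} $a_{(i,s)}=sm_i$ of vectors $m$ on $G$, and for these $\Fh(a)=2F(m)$. Thus the \textit{roof value}
\[
R(G)=\tfrac12\log Z_B(\Gh)
\]
is at least $\log Z_B(G)$, and $G$ is tight exactly when $\Gh$ has a symmetric optimum. If $H$ is a $k$-cover of $G$ then $\widehat H$ is a $k$-cover of $\Gh$, so $R(H)=kR(G)$ by Lemma \ref{lem:cover}.

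\subsection{Bounds}

For a possibly random vector $a$ on $\Gh$ write $\tot a=\sum_v\E a_v$. Fix $0<\delta\le1$ and $\gamma\ge0$. Let $\hat u$ minimize $\Fh(a)-\delta\tot a$ to within $\gamma$. This is the Bethe problem for $\Gh$ with $\delta$ added to every field, so for $\gamma>0$ it can be solved using (A). The \textit{roof box} has ends and width
\[
u_i=\hat u_{(i,+1)},\qquad l_i=-\hat u_{(i,-1)},\qquad w=\sum_i|u_i-l_i| .
\]
Note that $\tot{\hat u}\le w$. We measure how far a vector $m$ on $G$ lies outside the box by
\[
\out(m)=\sum_i\big[(m_i-u_i)_++(l_i-m_i)_+\big].
\]

\begin{lemma}\label{lem:median}
Consider a class of possibly random vectors on $\Gh$ that is closed under $\wedge$, $\vee$ and mirroring. Let $V$ be supermodular and mirror invariant on this class. Suppose that $x$ maximizes $V$ among symmetric vectors, and that $a$ maximizes $V+\delta\tot\cdot$ to within $\gamma$. Then
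\[
\sum_v\E\big(\max(x_v,\tilde a_v)-a_v\big)_+\le\gamma/\delta .
\]
\end{lemma}
\begin{proof}
Let $b^+,b^0,b^-$ be the coordinatewise maximum, median and minimum of $x,a,\tilde a$. Mirroring permutes these three inputs and reverses order, so $b^0$ is symmetric and $b^-$ is the mirror of $b^+$. Sorting by three pairwise exchanges gives
\[
V(x)+2V(a)\le V(b^0)+2V(b^+).
\]
Since $V(b^0)\le V(x)$, we have $V(b^+)\ge V(a)$. The assumption on $a$ now gives $\delta\tot{b^+-a}\le\gamma$.
\end{proof}

\begin{theorem}\label{thm:bethe}
For any model $G$, every optimum $m$ satisfies $\out(m)\le\gamma/\delta$. Further,
\[
\min\big(F(u),F(l)\big)\le\min F+\tfrac12\big((W+1)w+\gamma\big).
\]
\end{theorem}
\begin{proof}
For the first claim apply Lemma \ref{lem:median} with $V=-\Fh$, $a=\hat u$ and $x$ the lift of $m$.

For the second, an optimum of $\Gh$ or its mirror has $\tot\cdot\ge0$, so $\Fh(\hat u)\le-2R(G)+\delta w+\gamma$. The difference $F(u)+F(l)-\Fh(\hat u)$ is the sum over repulsive edges of
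\[
f_{ij}(u_i,u_j)+f_{ij}(l_i,l_j)-f_{ij}(u_i,l_j)-f_{ij}(l_i,u_j).
\]
By \eqref{eq:cavity}, changing $m_j$ changes $\partial f_{ij}/\partial m_i$ by at most $2|J_{ij}|$. So this term is at most $2|J_{ij}|\min(|u_i-l_i|,|u_j-l_j|)$, and the sum is at most $Ww$. Finally $-R(G)\le\min F$.
\end{proof}

\section{True marginals \& the partition function}

We next write the true $\log Z$ as an optimization problem to which Lemma \ref{lem:median} also applies.

\subsection{Policies}

Give each node $i$ an independent \textit{label}, consisting of a time $T_i$ uniform on $[0,1]$ and an independent noise $\xi_i$ with $\tanh\xi_i$ uniform on $[-1,1]$. The noise is symmetric, and $\E\xi_i^2=\pi^2/12<1$. Let $\mathcal F_i$ be generated by all the times and by the noises $\xi_j$ with $T_j\le T_i$. A \textit{policy} is a random configuration $x$ in which each $x_i\in\{\pm1\}$ is $\mathcal F_i$-measurable. Its value is
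\[
V(x)=\E\Big[\sum_i(\theta_i+\xi_i)x_i+\sum_{(i,j)}J_{ij}x_ix_j\Big].
\]

\begin{lemma}[cf.\ \cite{HJ12}]\label{lem:policy}
For any model, $\log Z=\max_xV(x)$, and the maximum is attained by a policy with distribution $p$.
\end{lemma}
\begin{proof}
Among $\pm1$-valued functions $y$ of $\xi_i$ with mean $m$, the quantity $\E\xi_iy$ is largest for $y=\sgn(\xi_i+\atanh m)$. Its value is then $\int_{|m|}^1\atanh t\,dt$, which is the entropy of a variable with mean $m$.

Condition on the times. It follows that $\E\xi_ix_i$ is at most the entropy of $x_i$ given the earlier noises, which is at most its entropy given the earlier variables. By the chain rule, $\sum_i\E\xi_ix_i$ is at most the entropy of $x$. The Gibbs variational principle gives $V(x)\le\log Z$. Equality holds if we use the rule above with $m$ equal to the mean of $x_i$ under $p$ given the earlier variables.
\end{proof}

On $\Gh$ we shall also use \textit{shared labels}, where $(i,s)$ receives the label $(T_i,s\xi_i)$ and the $\sigma$-field $\mathcal F_i$ from $G$. With shared labels, the value $\Vh$ on $\Gh$ is supermodular and mirror invariant. The symmetric policies are the lifts of policies on $G$, and lifting doubles the value.

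\subsection{Local policies}

\begin{lemma}\label{lem:local}
Let $K$ be an associative model with $N$ nodes and girth at least $2r+2$, and let $B\ge W(K)+1$. There is a policy $a$, with each $a_v$ a function of the labels within distance $r-1$ of $v$, such that
\begin{equation}\label{eq:assoc}
\log Z(K)-NB/\sqrt r\ \le\ V(a)\ \le\ \log Z_B(K)\ \le\ \log Z(K).
\end{equation}
Suppose further that $K$ is $\Gh$ with any added fields, and that $G$ has girth at least $2r+2$. Then the same functions applied to shared labels give a policy with the same value and the same means. It is within $NB/\sqrt r$ of the best policy for shared labels.
\end{lemma}
\begin{proof}
Allow $\mathcal F_v$-measurable values $y_v\in[-1,1]$, and extend $V$ by replacing $x_ux_v$ with $1-|y_u-y_v|$. Since the couplings are positive, the extension is concave. It equals the average of $V(\sgn(y-\tau))$ over $\tau$ uniform on $[-1,1]$, so its maximum is unchanged. A supergradient in $L^2$ is
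\[
g_v(y)=\E\Big[\theta_v+\xi_v-\sum_{u\in\N(v)}J_{uv}\sgn(y_v-y_u)\ \Big|\ \mathcal F_v\Big],\qquad \E g_v^2\le B^2 .
\]
Start from $y^0=0$, and let $y^{t+1}$ be $y^t+\lambda g(y^t)$ clipped to $[-1,1]$, where $\lambda=1/(B\sqrt r)$. For a maximizer $y^*$,
\[
\|y^{t+1}-y^*\|^2\le\|y^t-y^*\|^2-2\lambda\big(V(y^*)-V(y^t)\big)+\lambda^2NB^2 .
\]
Sum over $t<r$ and use $\|y^*\|^2\le N$. The average $\bar y$ of $y^0,\dots,y^{r-1}$ then has value at least $V(y^*)-NB/\sqrt r$. Choose $\tau$ so that $a=\sgn(\bar y-\tau)$ is a policy with $V(a)\ge V(\bar y)$. With Lemma \ref{lem:policy} this gives the first inequality.

By induction, $y^t_v$ depends only on labels within distance $t$ of $v$. Indeed, conditioning a function of the labels in a ball on $\mathcal F_v$ just integrates out those noises in the ball whose times exceed $T_v$. So each term of $V(a)$ involves only a ball of radius $r$.

By the girth assumption, any cover of $K$ has the same balls of radius $r$. On a $k$-cover the same functions thus give a policy of value $kV(a)$, and every $k$-cover has $Z\ge e^{kV(a)}$. By (C), letting $k\to\infty$, we get $V(a)\le\log Z_B(K)$. The last inequality is (B).

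For shared labels, a ball of radius $r$ in $\Gh$ projects injectively to $G$, so its labels are independent and have the usual distribution. The conditional expectations are given by the same integrals. Hence the iterates are the same functions of the labels, with the same values and means. The convergence bound did not use independence, so it applies here too.
\end{proof}

\subsection{Bounds for general models}

\begin{theorem}\label{thm:true}
Let $G$ be any model of girth at least $2r+2$, with true means $m$. Let $\epsilon=(W+2)/\sqrt r$, and take a roof box with $\gamma\le2n\epsilon$. Then
\[
\out(m)\le\frac{16n\epsilon}\delta
\qquad\text{and}\qquad
R(G)-(W+1)\Big(\frac w2+\frac{8n\epsilon}\delta\Big)\le\log Z(G)\le R(G)+n\epsilon .
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:local} applies, with error $2n\epsilon$, to $\Gh$ with any added fields in $[0,1]$. Let $x$ be the lift of the optimal policy of Lemma \ref{lem:policy}. With no added field and shared labels, the lemma gives $2\log Z(G)=\Vh(x)\le2R(G)+2n\epsilon$, which is the upper bound.

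Now let $a$ be the local policy for added field $\delta/2$. Write $\Psi(b)$ for $\log Z$ of $\Gh$ with added field vector $b$, where a scalar denotes a constant vector. Let $U$ be any set of nodes and $d=\frac\delta2\mathbf 1_U$. Using $a$ with independent labels,
\[
\Psi(\tfrac\delta2+d)-\Psi(\tfrac\delta2)\ge d\cdot\E a-2n\epsilon .
\]
All second derivatives of $\Psi$ are covariances, which are nonnegative by the FKG inequality. So the left side is at most $\Psi(\delta)-\Psi(\delta-d)$. By \eqref{eq:assoc} and the choice of $\hat u$,
\[
\Psi(\delta)\le-\Fh(\hat u)+\delta\tot{\hat u}+4n\epsilon,\qquad
\Psi(\delta-d)\ge-\Fh(\hat u)+\delta\tot{\hat u}-d\cdot\hat u .
\]
Taking $U=\{v:\E a_v>\hat u_v\}$ yields
\begin{equation}\label{eq:one}
\sum_v(\E a_v-\hat u_v)_+\le12n\epsilon/\delta .
\end{equation}
From here on use shared labels. Lemma \ref{lem:median} gives
\begin{equation}\label{eq:two}
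\sum_v\E\big(\max(x_v,\tilde a_v)-a_v\big)_+\le4n\epsilon/\delta .
\end{equation}
Since $\out(m)=\sum_v(\E x_v-\hat u_v)_+$, the first claim follows by adding these.

For the lower bound, $x^+_i=a_{(i,+1)}$ and $x^-_i=-a_{(i,-1)}$ are both policies on $G$. By \eqref{eq:one} and \eqref{eq:two},
\[
D:=\sum_i\E|x_i^+-x_i^-|=\tot a+\sum_v\E(\tilde a_v-a_v)_+\le w+16n\epsilon/\delta .
\]
Comparing terms,
\[
\Vh(a)=V(x^+)+V(x^-)+\sum_{J_{ij}<0}|J_{ij}|\,\E(x_i^+-x_i^-)(x_j^+-x_j^-)\le2\log Z(G)+WD .
\]
On constant vectors $\Psi$ is convex and even, so $\Psi(\delta/2)\ge\Psi(0)\ge2R(G)$. Hence $\Vh(a)\ge2R(G)-2n\epsilon-\frac\delta2\tot a$, where $\tot a\le D$. We conclude that $2\log Z(G)\ge2R(G)-2n\epsilon-(W+\frac12)D$, which implies the stated bound.
\end{proof}

\section{Optima of the double cover}\label{sec:optima}

In this section we assume that $\Gh$ is connected and that all degrees are at least $2$. Indices $i,j,k$ range over nodes of $\Gh$.

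\subsection{Order \& stability}

Increasing all means need not increase the cavity fields, since $h_{ij}$ is decreasing in $m_j$. The next lemma shows that it does so in the cases we need.

\begin{lemma}\label{lem:flux}
On a finite graph with all degrees at least $2$, suppose that numbers $t_i>0$, $\kappa_{ij}\in(0,1)$ and $y_{ij}$ satisfy
\[
t_i=y_{ij}+\kappa_{ji}y_{ji}\quad\text{for all }j\in\N(i),\qquad t_i\ge\sum_{j\in\N(i)}\kappa_{ji}y_{ji}.
\]
Then every $y_{ij}>0$.
\end{lemma}
\begin{proof}
Let $A_{ij}=\kappa_{ji}y_{ji}/t_i$. Each row of $A$ sums to at most $1$, and $y_{ij}=t_i(1-A_{ij})$. Hence $A_{ji}$ has the sign of $1-A_{ij}$, and
\[
A_{ij}A_{ji}=\kappa_{ij}\kappa_{ji}(1-A_{ij})(1-A_{ji}).
\]
The entries $A_{ij}=1+p>1$ are thus paired with the entries $A_{ji}=-q<0$. In each pair $(1+p)q<p(1+q)$, so $q<p$. Within each row, however, the excesses $p$ sum to at most the deficits $q$. So there are no such pairs, and all entries lie in $[0,1]$.

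Suppose some $A_{ij}=1$, and choose such an $i$ with $t_i$ least. Take $k\in\N(i)\setminus j$. Then $A_{ik}=0$, so $A_{ki}=1$ and $t_k=\kappa_{ik}y_{ik}=\kappa_{ik}t_i<t_i$, a contradiction. Hence all $A_{ij}<1$.
\end{proof}

\begin{lemma}[The optima form a chain]\label{lem:chain}
Of any two distinct optima of $\Gh$, one is strictly greater than the other in every mean and every cavity field.
\end{lemma}
\begin{proof}
Suppose $m\le m'$ are stationary points with $m_i=m'_i$. By (A), $\partial\Fh/\partial m_i$ is strictly decreasing in each neighbor of $i$, so the two points agree at all those neighbors. By connectivity $m=m'$.

Now let $m,m'$ be any optima. By submodularity $m\vee m'$ is an optimum. So either it equals $m$, or it exceeds $m$ everywhere and hence equals $m'$. Distinct optima are therefore strictly ordered, say $m<m'$. Apply Lemma \ref{lem:flux} with $t_i=\atanh m_i'-\atanh m_i$, with $y_{ij}=h'_{ij}-h_{ij}$, and with $\kappa_{ij}$ the mean slope of $\varphi_{ij}$ between $h_{ij}$ and $h'_{ij}$. Its hypotheses follow from \eqref{eq:cavity} and \eqref{eq:grad}.
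\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
At an optimum of $\Gh$, let $\kappa_{ij}=\varphi_{ij}'(h_{ij})$. There are numbers $y_{ij}>0$ with
\[
y_{ij}\ge\sum_{k\in\N(i)\setminus j}\kappa_{ki}y_{ki}.
\]
\end{lemma}
\begin{proof}
The Hessian of $\Fh$ is positive semidefinite. Off the diagonal it is negative on edges and zero elsewhere. By the Perron--Frobenius theorem it has an eigenvector with positive entries and nonnegative eigenvalue. Let $t_i$ and $y_{ij}$ be the derivatives of $\atanh m_i$ and $h_{ij}$ in this direction. Differentiating \eqref{eq:cavity} and \eqref{eq:grad} gives the hypotheses of Lemma \ref{lem:flux}, so $y_{ij}>0$. Subtracting $\kappa_{ji}y_{ji}$ from both hypotheses gives the inequality.
\end{proof}

\subsection{Clamping distant edges}

For a set of edges $\mathcal T$, write $Z(K\mid x_{\mathcal T})$ for the total weight of the configurations taking given values $x_f$ on the two ends of each $f\in\mathcal T$.

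\begin{lemma}\label{lem:clamp}
Let $\mu$ be an optimum of $\Gh$ and let $\eta>0$. There is $\rho$ with the following property. Let $K$ be an $M$-cover of $\Gh$, and let $\mathcal T$ be a set of edges whose neighborhoods of radius $\rho+1$ are disjoint and induce trees. Then for all $x_{\mathcal T}$,
\[
Z(K\mid x_{\mathcal T})\ge Z_B(\Gh)^M\prod_{f\in\mathcal T}e^{-\eta}\mu_f(x_f).
\]
\end{lemma}
\begin{proof}
Copy $\mu$ to $K$. By stationarity, the log weight of a configuration equals $\sum_e\log\mu_e-\sum_v(z_v-1)\log\mu_v$ up to a constant. So for any pseudo-marginal $\nu$ on $K$,
\begin{equation}\label{eq:kl}
\Phi(\nu)=M\log Z_B(\Gh)-\sum_e\mathrm{KL}(\nu_e\|\mu_e)+\sum_v(z_v-1)\mathrm{KL}(\nu_v\|\mu_v).
\end{equation}
By (B), $Z(K\mid x_{\mathcal T})\ge e^{\Phi(\nu)}$ whenever $\nu$ respects the clamping. We construct such a $\nu$.

On the tree of radius $\rho$ around $f$, let $P$ be the Markov distribution with marginals $\mu$, and let $\nu$ consist of the marginals of $P(\cdot\mid x_f)$. Counting only degrees within this tree, its contribution to \eqref{eq:kl} is $-\mathrm{KL}(P(\cdot\mid x_f)\|P)=\log\mu_f(x_f)$. The remaining terms at its nodes are nonnegative. Away from the trees let $\nu=\mu$.

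It remains to treat an edge $(v,v')$ that leaves the tree from a node $v$ at depth $\rho$. Let $\Delta_v$ be the change in the mean of $x_v$ caused by conditioning, and set $\nu_{vv'}=\mu_{vv'}+\Delta_vx_v/4$. This has the correct marginals. For small $\Delta_v$ it is a distribution, with divergence $O(\Delta_v^2)$ from $\mu_{vv'}$.

Under $P$, the mean of a child $k$ given its parent $i$ is affine in $x_i$, with slope $\kappa_{ki}$. So $|\Delta_v|$ is at most twice the product of the $\kappa$ along the path from $f$ to $v$. Iterating Lemma \ref{lem:stable} gives
\[
\sum_{v\text{ at depth }\rho}|\Delta_v|\le4\max y/\min y,
\qquad\text{while}\qquad |\Delta_v|\le2(\tanh W)^\rho .
\]
The edges leaving one tree therefore cost $O((\tanh W)^\rho)$ in total, which is below $\eta$ for large $\rho$.
\end{proof}

\section{The Threshold for Approximate Inference}

We now combine these results. Let $G$ be connected. If $\Gh$ is disconnected, then it consists of two flipped copies of $G$. In that case $G$ is tight and can be made associative by flipping.

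Otherwise $G$ contains a cycle, and in statements about partition functions we may assume that all degrees are at least $2$. To see this, sum out a leaf, which changes the field of its neighbor. For some constant $C$, this divides $Z_B(G)$ by $C$, $Z_B(\Gh)$ by $C^2$ and the partition function of every $k$-cover by $C^k$. Tightness and girth are unaffected. Thus Section \ref{sec:optima} applies.

\subsection{Tight models}

\begin{theorem}\label{thm:easy}
Let $G$ be connected and tight. Every $k$-cover $H$ has $Z_B(H)=Z_B(G)^k$. Along any sequence of covers with girth tending to infinity,
\[
\tfrac1k\log Z(H)\to\log Z_B(G).
\]
If $\Gh$ has a unique optimum, then also the average absolute difference between the true means on $H$ and the Bethe optimal means of $G$ tends to $0$.
\end{theorem}
\begin{proof}
The first claim holds because $k\log Z_B(G)\le\log Z_B(H)\le R(H)=kR(G)$. By Lemma \ref{lem:cover}, a roof box for $G$ with $\gamma=0$ copies to one for $H$. If the optimum of $\Gh$ is unique, this box shrinks to the optimum of $G$ as $\delta\to0$. The last claim then follows from Theorem \ref{thm:true}.

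For the limit, if $\Gh$ is disconnected use \eqref{eq:assoc}. Otherwise Theorem \ref{thm:true} gives the upper bound. For the lower bound we need a narrow box, and a symmetric optimum $\mu^*$ of $\Gh$ may be tied with asymmetric ones. We break the tie. On pseudo-marginals of $\Gh$ define the linear function
\[
P(\nu)=\sum_{(i,j)}\ \sum_{x_i,x_j}x_ix_j\,\frac{\nu_{ij}(x_i,x_j)}{\mu^*_{ij}(x_i,x_j)} .
\]
At an optimum with cavity fields $h$, the term for $(i,j)$ is a positive multiple of $\sinh(h_{ij}-h^*_{ij})\sinh(h_{ji}-h^*_{ji})$. By Lemma \ref{lem:chain}, $P$ is positive at every optimum other than $\mu^*$, and $P(\mu^*)=0$.

Since $\mu^*$ is symmetric, $P$ is mirror invariant. So for small $\lambda>0$, the function $\Phi-\lambda P$ is, up to a constant, the function $\Phi$ for the double cover of a model $G_\lambda$. This model has the same edge signs as $G$, and its parameters are within $O(\lambda)$ of those of $G$.

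Take $\delta=\lambda^2$ and $\gamma=0$, and let $\nu_\lambda$ be the pseudo-marginal defining the roof box of $G_\lambda$. Comparing it with $\mu^*$ shows that $\Phi(\nu_\lambda)\to\max\Phi$ and $P(\nu_\lambda)\le2n\lambda$. Hence $\nu_\lambda\to\mu^*$, and the width $w_\lambda$ tends to $0$ with $\lambda$. Apply Theorem \ref{thm:true} to the corresponding covers of $G_\lambda$. The perturbation changes $R$ and $\frac1k\log Z$ by $O(\lambda)$, so
\[
\liminf\tfrac1k\log Z(H)\ge R(G)-O(\lambda+w_\lambda).
\]
Let $\lambda\to0$.
\end{proof}

\subsection{Models that are not tight}

Here the Bethe prediction $\log Z_B(G)$ already fails on large girth covers of $\Gh$, where \eqref{eq:assoc} gives the limit $R(G)$. We show that no efficient algorithm can replace it.

To \textit{switch} two copies $(v,v')$ and $(u,u')$ of the same edge in a cover is to replace them by $(v,u')$ and $(u,v')$. The result is again a cover. Suppose the two edges are at distance at least $\ell$, and one of them lies on no cycle shorter than $\ell$. Then the switch creates no cycle shorter than $\ell$. Indeed, a new cycle contains either an old path between the two edges, or two old paths joining $v$ to $v'$ and $u$ to $u'$.

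\begin{theorem}\label{thm:hard}
Let $G$ be connected and not tight. There is $c>0$ such that the following holds for every $g$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm, given a cover $H$ of $G$ of girth at least $g$, estimates $\log Z(H)$ to within $c\,|\cv(H)|/n$ with probability at least $2/3$.
\end{theorem}
\begin{proof}
For a cubic graph $Q$ with $N$ vertices, let $U(Q)$ be the least number of edges left uncut by a bipartition. For some $c_0>0$ it is NP-hard to estimate $U(Q)$ to within $c_0N$ \cite{BK99}. We reduce from this problem. Write $R=R(G)$.

\textit{Two phases.} No optimum of $\Gh$ is symmetric. By Lemma \ref{lem:chain}, each is therefore either \textit{upper} (greater than its mirror) or \textit{lower} (less than its mirror). The upper optima form a compact chain, with a least element $\mu^0$. Its mirror $\tilde\mu^0$ is the greatest lower optimum.

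Fix an edge $e$ of $\Gh$ with coupling $J$, and let $\tilde e$ be the other edge above the same edge of $G$. Covers of $\Gh$ are covers of $G$ after flipping, so a copy of $e$ may be switched with a copy of $\tilde e$ to give a cover of $G$. Call this a \textit{link}. If the variables on the two edges take values $(a,a')$ and $(-b,-b')$, the link multiplies the weight by
\begin{equation}\label{eq:link}
\exp\big(J(ab'+ba'-aa'-bb')\big)\in[e^{-4J},e^{4J}].
\end{equation}
Let $\Lambda(\mu,\nu)$ be the mean of this factor when $(a,a')\sim\mu_e$ and $(b,b')\sim\nu_e$ independently. Suppose $\mu$ and $\nu$ are optima with cavity fields $(h_1,h_1')$ and $(h_2,h_2')$ on $e$. With $\zeta(h,h')=\sum_{a,a'}e^{Jaa'+ha+h'a'}$,
\[
-\log\Lambda(\mu,\nu)=\log\frac{\zeta(h_1,h_1')\,\zeta(h_2,h_2')}{\zeta(h_1,h_2')\,\zeta(h_2,h_1')}
=\int_{h_1}^{h_2}\!\!\int_{h_1'}^{h_2'}\frac{\partial^2\log\zeta}{\partial h\,\partial h'}\,dh'\,dh .
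\]
The integrand is a strictly positive covariance. By Lemma \ref{lem:chain} the integral is nonnegative. If one optimum is upper and the other lower, it is at least
\[
L:=-\log\Lambda(\mu^0,\tilde\mu^0)>0 .
\]

\textit{Constants.} Set $\eta=c_0L/4$, and take $\rho$ from Lemma \ref{lem:clamp} for $\mu^0$ and $\eta$. Call a type \textit{upper} or \textit{lower} if it is within distance $\eta'$ of an optimum of that kind, and \textit{stray} otherwise. Choose $\eta'>0$ so small that these classes are disjoint and that, for types $\mu,\nu$ which are not stray,
\begin{equation}\label{eq:classes}
\log\Lambda(\mu,\tilde\nu)\le\eta-L\cdot\mathbf 1[\mu\text{ and }\nu\text{ are in the same class}].
\end{equation}
By compactness there is $c_1>0$ such that $\Phi\le2R-2c_1$ at distance $\eta'/2$ or more from the optima. Let $D$ bound the number of edges within distance $2\rho+2$ of an edge in any cover of $G$. Choose $\alpha>0$ with
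\[
3\alpha(4J+L)\le c_1,\qquad 6\alpha D\le\eta/(120J).
\]
None of these constants depends on $g$. Finally let $\ell=\max(g,2\rho+5)$, let $k$ be a sufficiently large constant depending on $\ell$, and put $t=\lfloor\alpha k\rfloor$.

\textit{The gadget.} There is a $k$-cover $\Gamma$ of $\Gh$ of girth at least $\ell$ such that
\begin{equation}\label{eq:gadget}
Z(\Gamma)\le k^{O(1)}e^{2Rk},\qquad\text{and stray configurations have total weight at most }e^{(2R-c_1)k}.
\end{equation}
To see this, take a random $k$-cover. Its expected number of cycles shorter than $\ell$ is bounded as $k\to\infty$. By (C) and Markov's inequality, some outcome has boundedly many such cycles, total weight at most $k^{O(1)}e^{2Rk}$, and weight at most $k^{O(1)}e^{(2R-2c_1)k}$ on types at distance $\eta'/2$ or more from the optima. Remove each short cycle by switching one of its edges with a copy far from all short cycles. This changes weights by a bounded factor and types by $O(1/k)$, giving \eqref{eq:gadget}. The gadget does not depend on $Q$.

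\textit{The instance.} Take a copy of $\Gamma$ for each vertex of $Q$, and orient the edges of $Q$ arbitrarily. For each edge $(A,B)$ propose $t$ links, each between a uniformly random copy of $e$ in gadget $A$ and a uniformly random copy of $\tilde e$ in gadget $B$. All choices are independent. Perform the links in turn, but skip a link if
\begin{itemize}
\item[(i)] one of its edges is within distance $2\rho+2$, in its original gadget, of an edge proposed earlier; or
\item[(ii)] its two edges are within distance $\ell$ in the current graph.
\end{itemize}
The result $H$ is a $2kN$-cover of $G$ of girth at least $\ell$. There are $3tN/2$ proposals, and each is skipped with probability at most $6\alpha D+O(1/k)\le\eta/(60J)$. So with probability at least $0.9$, at most $\eta tN/(4J)$ are skipped.

\textit{Upper bound.} Let $Z^\circ$ be the sum, over configurations of the disjoint gadgets, of the weight times the factors \eqref{eq:link} of all proposed links. On the event just described, $\log Z(H)\le\log Z^\circ+\eta tN$. For a configuration with type $\mu^A$ on gadget $A$, the expected product of the factors is $\prod_{(A,B)}\Lambda(\mu^A,\tilde\mu^B)^t$.

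Group the configurations by the class of each gadget, giving $3^N$ groups. A stray gadget may be treated as upper in \eqref{eq:classes} at the price of a factor $e^{3t(4J+L)}\le e^{c_1k}$, which \eqref{eq:gadget} absorbs. The classes then define a bipartition of $Q$, which leaves at least $U(Q)$ edges uncut. Hence
\[
\E Z^\circ\le k^{O(N)}\exp\big(2RkN-tLU(Q)+\tfrac32\eta tN\big).
\]
For large $k$, Markov's inequality shows that with overall probability at least $0.8$,
\[
\log Z(H)\le2RkN-tLU(Q)+3\eta tN .
\]

\textit{Lower bound.} Fix an optimal bipartition of $Q$. Of the links used in $H$, perform only those along cut edges, and call the result $K$. Mirror all gadgets on one side, that is, exchange the names of their sheets and negate their variables. Each link in $K$ now switches two copies of the same edge of $\Gh$, so $K$ is a $kN$-cover of $\Gh$.

At most $tU(Q)$ links remain. Let $\mathcal T$ be the set of their edges. By (i) and the girth of $\Gamma$, it meets the conditions of Lemma \ref{lem:clamp}. Now $Z(H)$ is the sum over $x_{\mathcal T}$ of $Z(K\mid x_{\mathcal T})$ times the factors \eqref{eq:link} of the remaining links. Apply the lemma with $\mu^0$. The sum then factorizes over links. For each link, $(a,a')$ and $(b,b')$ have distributions $\mu^0_e$ and $\tilde\mu^0_e$ in some order, so it contributes $e^{-2\eta}e^{-L}$. Since $U(Q)\le3N/2$,
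\[
\log Z(H)\ge2RkN-tLU(Q)-3\eta tN .
\]

\textit{Conclusion.} An estimate of $\log Z(H)$ to within $\eta tN$ determines $U(Q)$ to within $4\eta N/L=c_0N$. Since $t\ge\alpha k/2$ and $|\cv(H)|/n=2kN$, we may take $c=\eta\alpha/8$. This leaves room to replace the constants $R$ and $L$ by fixed rational approximations. After amplifying the success probability of the algorithm, we obtain $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsection{Tightness \& uniqueness}\label{sec:examples}

If the computation tree has a unique Gibbs measure, then $\Gh$ has a single BP fixed point, so $G$ is tight. For homogeneous repulsive models the converse also holds. Let $G$ be the complete graph of degree $d\ge3$, with equal fields and equal couplings $J<0$. A chain has at most one symmetric element. So if $G$ is tight, its optimum is unique, and is therefore the constant BP fixed point $h$. Lemma \ref{lem:stable} gives $(d-1)|\varphi'(h)|\le1$, which is the uniqueness condition. Theorem \ref{thm:hard} thus contains the hardness result of \cite{SS14} for positive potentials.

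The converse fails in general, even for frustrated models.

\begin{lemma}\label{lem:example}
Let $G$ be the complete graph on $8$ nodes, with $J_{ij}=-\beta$ on a perfect matching, $J_{ij}=\beta$ elsewhere, and all $\theta_i=2\beta$. For $\beta\ge12$, the optimum of $\Gh$ is unique, so $G$ is tight. Yet $G$ has two stationary points whose means tend to $+1$ and to $-1$ respectively as $\beta\to\infty$.
\end{lemma}
\begin{proof}
On an associative edge $\varphi$ is odd, and $\beta-1\le\varphi(h)\le\beta$ for $h\ge\beta$. So the BP update on $G$ preserves the region where all $h_{ij}\ge\beta$, and also the region where all $h_{ij}\le-\beta$. It has bounded range, and Brouwer's theorem gives the two stationary points.

Consider an optimum of $\Gh$. Let $p_v$ be its probability that $x_v$ differs from the sign of its sheet. Relative to the configuration with all $p_v=0$, the fields lose $4\beta\sum_vp_v$, the edges gain at most $2\beta\sum_vp_v$, and the Bethe entropy is at most $16\log2$. Hence $\sum_vp_v<1/2$, so every mean has the sign of its sheet.

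Apply Lemma \ref{lem:flux} to the graph induced on the positive sheet, with $t_i=\atanh m_i$, $y_{ij}=h_{ij}$, and $\kappa_{ij}$ the mean slope of $\varphi$ between $0$ and $h_{ij}$. Its second hypothesis holds because the field $2\beta$ outweighs the one message from the other sheet. So the cavity fields within this sheet are positive. The BP equations show that they are at least $\beta$, and then that all cavity fields at nodes of this sheet are at least $5\beta$. By mirroring, those on the other sheet are at most $-5\beta$. On this convex region $\varphi'\le e^{-8\beta}<1/6$, so the BP update is a contraction and has at most one fixed point there.
\end{proof}

For large $\beta$, any bracket on all stationary points of this model, such as those of \cite{MK07,WJ13}, is almost the whole cube. The roof box shrinks to a point as $\delta\to0$, and that point gives the limiting marginals on all covers of large girth.

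\section{Conclusion \& Extensions}

For binary pairwise models with a prescribed tree-like local structure, and assuming NP $\neq$ RP, we have shown that $\log Z$ per variable can be efficiently approximated to any accuracy at large girth exactly when the Bethe approximation already does so. The deciding property is the symmetry of the global Bethe optimum of the associative double cover. Its other stationary points play no role. This gives the global optimization algorithm of \cite{WJ13} a use for every binary pairwise model, frustrated or not.

Our guarantees concern error per variable. They do not give a relative error approximation of $Z$, and the bounds on true marginals hold on average over nodes. We have not tried to optimize the rate $1/\sqrt r$ in Theorem \ref{thm:true}. Theorem \ref{thm:hard} is about the true partition function. We expect that $Z_B(H)$ is also hard to approximate on covers of a model that is not tight, but have not proved this.

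Two natural extensions are to models with hard constraints, and to multi-label models in which each edge is submodular after possibly reversing the label order at one end. The double cover is defined in both cases, but the chain and stability properties of Section \ref{sec:optima} would need new proofs.

\end{document}
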